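\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{A three-profile proof of the impossibility result for strongly group-strategyproof approval-based committee voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approval-based committee rule selects $k$ out of $m$ alternatives on the basis of the sets that $n$ agents approve. It is strongly group-strategyproof if no coalition can misreport so that one member gains and no member loses, where an agent's utility is the number of selected alternatives she approves. Caragiannis, LeGrand, Markakis, and Pountourakis proved that, for $1\le k\le m-2$, no such deterministic rule is unanimous. Their proof is a reduction to the Gibbard--Satterthwaite theorem and uses $3(m-k)$ agents. We give a direct proof that works for every $n\ge 3$. It checks one deviation at each of three profiles and relies on no other result. With a different choice of ballots, the same argument proves the impossibility for $n\ge3$ and $2\le k\le m-1$, even if no agent may approve more than $k$ alternatives. This settles the cases of three to five agents, of committees of size $m-1$, and of budget-feasible ballots, which those authors left open.
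\end{abstract}

\section{Introduction}

In {\em approval voting}, each agent names the alternatives that she finds acceptable. When the task is to elect a committee of a fixed size $k$, a natural measure of her satisfaction is the number of its members that she approves. Under this measure it is easy to remove the incentive of a single agent to lie: elect the $k$ alternatives with the most approvals, and break ties by a fixed order.

Coalitions are harder to deal with. If a coalition forms only when all its members gain, there are still reasonable rules that cannot be manipulated \citep{CKM10}. These are called {\em weakly group-strategyproof}. But an agent with nothing at stake may well agree to do another agent a favor. A rule that also withstands coalitions with such indifferent members is called {\em strongly group-strategyproof} (strongly GSP).

Answering a question of \citet{CKM10}, \citet{CLMP24} showed that this is too much to ask. With $m$ alternatives and $1\le k\le m-2$, a strongly GSP rule cannot even be {\em unanimous}, that is, elect a committee whenever it is the ballot of every agent. Their proof first derives Pareto-efficiency. It then encodes rankings by chains of approval ballots, shows that the encoding induces a single-winner rule, and verifies that this rule is onto and strategyproof. The theorem of \citet{Gib73} and \citet{Sat75} supplies a dictator, and a last argument on three profiles turns the dictator into a contradiction. We show that a different argument on three profiles is enough by itself.

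\subsection{Our Results}

In Section~\ref{sec:impossibility} we prove the theorem of \citet[Theorem~3]{CLMP24} from the definitions, for all $1\le k\le m-2$ and every fixed number $n\ge3$ of agents. We exhibit one profile at which the rule has no safe outcome: whichever committee it elects there, one of three explicit deviations succeeds. The proof needs no rankings, efficiency lemma, dictator, or induction, and it treats all these values of $n$, $m$, and $k$ at once. The earlier construction has $3(m-k)\ge 6$ agents, and the cases $n\in\{3,4,5\}$ were left open.\footnote{Statement numbers and open problems refer to the arXiv version of \citet{CLMP24}. The abstracts of the later conference versions announce the same range of $k$ and the same proof technique.}

In Section~\ref{sec:implications} we run the same proof with intersections in place of unions. This gives the impossibility for $n\ge 3$ and $2\le k\le m-1$, using only ballots of size $k-1$ or $k$. It answers two more questions from the same paper, on committees of size $m-1$ and on participatory budgeting with ballots that respect the budget.

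\subsection{Further Related Work}

The proof of \citet{CLMP24} is the only earlier proof of the full theorem that we know, and we take three ideas from it. The first is to add $k-1$ common alternatives to all ballots. The second, from their Lemma~4, is to let all agents deviate to a unanimous profile. The third, from their last step, is to let an agent with two best committees report only one of them as a favor to somebody else; our profile $Q$ is essentially their profile $P_{xy}$. What we add is the use of a cyclic profile, an approval analogue of Condorcet's cycle, whose symmetry takes the place of the Gibbard--Satterthwaite theorem.

For a single winner, \citet{BMS05} study lotteries under approval preferences. As we recall it, their paper includes conflicts between efficiency and group-strategyproofness in that model. We have not compared their proofs with ours, and we claim no priority for the statement when $k=1$. In matching with approval preferences, no deterministic Pareto-efficient mechanism is strongly GSP \citep{BM04}; see also \citet[Appendix~G]{BEF21}. Strongly GSP rules for two alternatives are characterized by \citet{M12} and \citet{BBM12}. For committees, \citet{P18} gives a computer-aided impossibility proof concerning individual strategyproofness and proportionality, an axiom that plays no role here. The book of \citet{LS23} surveys the area.

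\section{Definitions}

Fix a set $N$ of $n$ {\em agents}, a set $A$ of $m$ {\em alternatives}, and an integer $k$ with $1\le k\le m-1$. A {\em ballot} is a subset of $A$, and a {\em committee} is a subset of $A$ of size $k$. A {\em profile} $P$ assigns a ballot $P_v$ to each agent $v$. A {\em voting rule} $R$ maps each profile $P$ to a committee $R(P)$. In particular, rules are deterministic.

An agent with true ballot $B$ has {\em utility} $|B\cap W|$ for a committee $W$. The Hamming distance between $B$ and $W$ is $|B|+k-2|B\cap W|$, so these are the same preferences as in \citet{CLMP24}. We call a committee {\em best for} $B$ if it maximizes this utility. When $|B|\ge k$, the best committees are those contained in $B$. When $|B|\le k$, they are those containing $B$.

\subsection{Resistance to manipulation and unanimity}

\begin{definition}
A coalition $S\subseteq N$ has a {\em successful deviation} at a profile $P$ if there is a profile $P'$ that agrees with $P$ outside $S$ and satisfies
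\[
|P_v\cap R(P')|\ \ge\ |P_v\cap R(P)|\qquad\text{for all } v\in S,
\]
where at least one of these inequalities is strict. The rule $R$ is {\em strongly GSP} if no coalition has a successful deviation at any profile.
\end{definition}

Note that a member of the coalition is allowed to keep her ballot.

\begin{definition}
The rule $R$ is {\em unanimous} if $R(W,\dots,W)=W$ for every committee $W$.
\end{definition}

All ballots are allowed unless we say otherwise. When we restrict them, the restriction applies to true and reported ballots alike.

\section{The Impossibility Result}
\label{sec:impossibility}

The original statement of the theorem does not specify the number of agents. Some assumption on it is needed, since suitable rules exist for two agents (see Section~\ref{sec:discussion}). We prove the theorem for every larger number.

\begin{theorem}
\label{thm:main}
Let $n\ge3$ and $1\le k\le m-2$. Then no voting rule is both unanimous and strongly GSP.
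\end{theorem}

The plan is to take two symmetric profiles $P$ and $Q$ and, merely by choosing names, to rule out one particular outcome at each. At a profile $M$ halfway between them, these two outcomes are the only efficient ones, and electing either invites a deviation from $P$ or from $Q$. Table~\ref{tab:profiles} shows the profiles for $k=1$.

\begin{proof}
Let $R$ be unanimous. We will find a successful deviation. Choose a set $D$ of $k-1$ alternatives and three further alternatives $a_1,a_2,a_3$. Define the committees $C_i=D\cup\{a_i\}$ and the ballots $B_{ij}=B_{ji}=C_i\cup C_j$. Whenever $\{i,j,\ell\}=\{1,2,3\}$,
\begin{itemize}
\item[(a)] $|C_i\cap C_j|=k-1$, and
\item[(b)] $C_i$ is the unique committee that is best for both $B_{ij}$ and $B_{i\ell}$.
\end{itemize}
Property (b) holds because a committee is best for both ballots exactly when it is contained in $B_{ij}\cap B_{i\ell}=C_i$.

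Split the agents into three nonempty groups, numbered $1,2,3$. The members of a group will always have the same ballot, so we write profiles as triples. Let
\[
P=(B_{23},\,B_{13},\,B_{12}),\qquad
M=(C_2,\,B_{13},\,B_{12}),\qquad
Q=(C_2,\,C_1,\,B_{12}).
\]
We are free to permute the indices $1,2,3$, simultaneously on the groups and on the alternatives $a_i$. This leaves every agent's ballot in $P$ unchanged. Since $R(P)$ equals at most one of $C_1,C_2,C_3$, we may therefore assume that
\[
R(P)\notin\{C_1,C_2\}.
\]
Exchanging the indices $1$ and $2$ preserves this assumption and leaves every agent's ballot in $Q$ unchanged. Since $R(Q)$ equals at most one of $C_1,C_2$, we may also assume that
\[
R(Q)\ne C_1.
\]
With the indices now fixed, consider the outcome at $M$.

\medskip\noindent
{\em Case 1: $R(M)=C_1$.} At $Q$, let group 2 report $B_{13}$, which produces $M$. The outcome changes from $R(Q)\neq C_1$ to the group's true ballot $C_1$, so its members gain.

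\medskip\noindent
{\em Case 2: $R(M)=C_2$.} At $P$, let groups 1 and 3 form a coalition in which group 1 reports $C_2$ and group 3 keeps its ballot. This produces $M$, so the outcome changes from $R(P)\ne C_2$ to $C_2$. The true ballots of the two groups are $B_{23}$ and $B_{12}$. By (b), neither group loses and at least one gains.

\medskip\noindent
{\em Case 3: $R(M)\notin\{C_1,C_2\}$.} At $M$, let all agents report $C_1$. By unanimity, the outcome changes to $C_1$. The true ballots of groups 2 and 3 are $B_{13}$ and $B_{12}$. By (b), neither of these groups loses and at least one gains. Group 1, whose true ballot is $C_2\neq R(M)$, had utility at most $k-1$. By (a), it now has utility $k-1$, so it does not lose either.

\medskip\noindent
In every case there is a successful deviation, so $R$ is not strongly GSP.
\end{proof}

The two renumberings change only the names that we give to the groups and alternatives. They assume neither anonymity nor neutrality of $R$.

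\begin{table}[ht]
\centering
\caption{The three profiles for $k=1$. For larger $k$, add $D$ to every set. The profile $M$ differs from $P$ only in group 1 and from $Q$ only in group 2.}
\label{tab:profiles}
\smallskip
\begin{tabular}{cccc}
\toprule
group & $P$ & $M$ & $Q$\\
\midrule
1 & $\{a_2,a_3\}$ & $\{a_2\}$ & $\{a_2\}$\\
2 & $\{a_1,a_3\}$ & $\{a_1,a_3\}$ & $\{a_1\}$\\
3 & $\{a_1,a_2\}$ & $\{a_1,a_2\}$ & $\{a_1,a_2\}$\\
\midrule
outcome & not $\{a_2\}$ & no safe choice & not $\{a_1\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Implications}
\label{sec:implications}

After its first paragraph, the proof of Theorem~\ref{thm:main} uses only that the $C_i$ are committees, that the $C_i$ and the $B_{ij}=B_{ji}$ are allowed ballots, and that (a) and (b) hold. We first apply it to a second choice of these sets, and then revisit two applications from \citet{CLMP24}.

\subsection{Large committees and short ballots}

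\begin{theorem}
\label{thm:short}
Let $n\ge3$ and $2\le k\le m-1$. Suppose that the allowed ballots include all sets of size $k-1$ or $k$. Then no voting rule is both unanimous and strongly GSP.
\end{theorem}

\begin{proof}
Choose a set $E$ of $k+1\ge3$ alternatives and distinct $a_1,a_2,a_3\in E$. Let $C_i=E\setminus\{a_i\}$ and $B_{ij}=C_i\cap C_j$. These sets have sizes $k$ and $k-1$, respectively, so they are allowed ballots and (a) holds. A committee is best for both $B_{ij}$ and $B_{i\ell}$ exactly when it contains $B_{ij}\cup B_{i\ell}=C_i$, so (b) holds. The rest of the proof of Theorem~\ref{thm:main} applies without change.
\end{proof}

If $m\ge3$ and $k=m-1$, then $k\ge 2$. The two theorems together therefore cover every committee size.

\begin{corollary}
\label{cor:all}
Let $n\ge3$, $m\ge3$, and $1\le k\le m-1$, and let all ballots be allowed. Then no voting rule is both unanimous and strongly GSP.
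\end{corollary}

\subsection{Minimax approval voting}

The {\em minimax cost} of a committee is its largest Hamming distance to a ballot in the profile \citep{BKS07}. A rule has {\em approximation ratio} $\rho$ if the cost of its outcome never exceeds $\rho$ times the least possible cost. The inapproximability result of \citet[Theorem~8]{CLMP24} extends, by their own argument, to the whole range of Corollary~\ref{cor:all}.

\begin{corollary}
Let $n\ge3$, $m\ge3$, and $1\le k\le m-1$. No strongly GSP voting rule has a finite approximation ratio for the minimax cost.
\end{corollary}

\begin{proof}
If all ballots equal the committee $W$, then $W$ has cost zero and every other committee has positive cost. A rule with a finite ratio is thus unanimous, and Corollary~\ref{cor:all} applies.
\end{proof}

\subsection{Participatory budgeting with budget-feasible ballots}

Suppose that the alternatives are projects of unit cost and that the budget is $k$. A mechanism that always exhausts the budget is then a voting rule in our sense. \citet[Section~4.2]{CLMP24} ask whether their impossibility survives if each ballot must itself fit within the budget. It does, as soon as the budget pays for two projects.

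\begin{theorem}
Let $n\ge3$ and $1\le k\le m-1$, and let the allowed ballots be the sets of size at most $k$. A unanimous and strongly GSP voting rule exists if and only if $k=1$.
\end{theorem}

\begin{proof}
For $k\ge2$, apply Theorem~\ref{thm:short}. For $k=1$, order the projects and select the first one that somebody approves, or the first one overall if all ballots are empty. This rule is unanimous. Suppose that a deviation changes the winner from $x$ to $y$ and that some agent gains. Her true ballot is $\{y\}$. Since $x$ won at the true profile, $x$ precedes $y$ and some agent has true ballot $\{x\}$. For $y$ to win, this last agent must change her ballot. So she belongs to the coalition, and she loses. Hence no deviation is successful.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Neither of the bounds $n\ge3$ and $m\ge3$ in Corollary~\ref{cor:all} can be lowered, as two known unanimous rules show. For two agents, \citet{CLMP24} point to serial dictatorship: among the committees that are best for the first agent, elect one that the second agent likes most. Neither agent can gain alone, and the two cannot deviate successfully together because the outcome is Pareto-efficient. For two alternatives $x,y$ and $k=1$, take a consensus rule of \citet{M12}: elect $y$ if some ballot is $\{y\}$ and none is $\{x\}$, and elect $x$ otherwise. If $y$ wins, nobody can gain. If $x$ wins and somebody prefers $y$, then changing the outcome requires the cooperation of an agent with ballot $\{x\}$, who would lose. The case of one agent is trivial. Thus, for $1\le k\le m-1$ and unrestricted ballots, a unanimous and strongly GSP rule exists exactly when $n\le2$ or $m=2$.

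Our choice of indices relies on the rule returning a single committee. The argument therefore does not address randomized rules whose outcomes are compared by expected utility.

\end{document}
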